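# Calm Waters: Finite-Sample, Variance-Adaptive Intervals for Spatial Associations

Claude

*Autonomous unpublished manuscript*

## Abstract

Burt, Berlinghieri, Bates and Broderick gave a confidence interval for a misspecified least-squares coefficient at fixed target locations. Its finite-sample coverage requires a Lipschitz mean surface and Gaussian noise of known, constant variance. The existing extension to logistic and Poisson regression is asymptotic and needs data that accumulate at every target. We construct an interval with finite-sample coverage for linear and generalized linear coefficients, for sub-Gaussian, bounded or Poisson responses, at arbitrary locations in any metric space. Its width adapts to the unknown, spatially varying variance of binary and count data. Unless events are very sparse, the width is within an absolute constant of the best possible at the true surface for least squares, given a constant margin in the Lipschitz bound. For a model with $P$ coefficients it is within $O(\sqrt P)$ of a local minimax lower bound. We prove that no method can improve this factor $\sqrt P$, or dispense with a condition on the sparsity of events. The main tool is a way to split binary data that keeps the conditional mean Lipschitz.

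## 1 Introduction

An epidemiologist may record a rare disease in some districts and want its association with pollution in others. The districts were not sampled at random, and the logistic model she reports is only a summary. The noise is far from Gaussian, and its variance changes with the unknown prevalence. We seek an interval for her coefficient that (i) covers at her actual sample size and (ii) is about as short as the true prevalence surface allows. Earlier methods each supply part of this.

**Lipschitz-Driven Intervals.** The main theorem of Burt et al. [1] bounds the bias of a nearest-neighbor estimator by a Wasserstein distance and adds a Gaussian quantile. It treats least squares with homoskedastic Gaussian noise of known variance, and it gives no guarantee on width. With an estimated variance, their coverage result is asymptotic. Burt, Berlinghieri and Broderick [2] handle generalized linear models (GLMs). They prove asymptotic coverage for a fixed set of targets under infill, which excludes extrapolation.

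**Bias-Aware Gaussian Intervals.** For linear functionals and known Gaussian variances, Donoho [3] and Armstrong and Kolesár [4, 5] obtain nearly optimal intervals by optimizing the weights. With estimated variances, the guarantees in [4, 5] are asymptotic.

**Finite-Sample Methods for Discrete Data.** Juditsky and Nemirovski [6] give nearly minimax affine estimators of linear functionals in Poisson and discrete models. Ishihara, Sawada and Yata [7] give finite-sample intervals for regression discontinuity with binary responses and a Lipschitz mean. Coverage alone for a GLM coefficient can be deduced from [6] with a union bound. But these methods tune their weights to the least favorable surface, which can cost an unbounded factor when events are rare.

**Data Splitting.** One could learn the variances from half of the sites and estimate from the rest. In a fixed design this can ruin the rate. For example, the average of a surface over an $N$-point grid in the unit cube can be estimated to order $N^{-1/2}$, while withholding a fixed half of the grid creates a worst-case bias of order $N^{-1/3}$. A Poisson count can instead be thinned into independent parts, but a binary response cannot [8].

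**Our Contribution.** Theorem 4 strengthens the main theorem of [1] in three ways.

1. Finite-sample coverage holds for sub-Gaussian, bounded and Poisson responses. The last two cases need no variance input.
2. The estimand may be a misspecified logistic or Poisson coefficient. No infill or curvature condition is imposed.
3. The width is bounded by a local lower bound that applies to all valid intervals, times a factor depending explicitly on the number of coefficients and the sparsity of events.

For binary data we use a random member of each pair of mutual nearest neighbors to learn the variance, and conceal which member was used. Section 4 shows that both dependencies in item 3 are unavoidable. As a by-product, Corollary 5 removes the known variance from the Gaussian model of [1].

## 2 Problem Setup

**Data.** Source sites $S_1,\dots,S_N$ and target sites $S^\star_1,\dots,S^\star_M$ are fixed points of a metric space $(\mathcal S,d_{\mathcal S})$, with repeats allowed. We observe a response $Y_n$ at each source site. For a function $g$, write $g_n=g(S_n)$, $v^\top g=\sum_n v_ng_n$ and $g^\star=(g(S^\star_m))_{m\le M}$. We identify functions with their values at the sites. This loses nothing, since a Lipschitz function into a closed interval extends from any subset with the same constant.

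Let $\mathcal F_L$ be the set of $L$-Lipschitz functions into an interval $J$, where $L>0$ is known.

**Assumption 1.** The $Y_n$ are independent with $\mathbb EY_n=f_n$ for some $f\in\mathcal F_L$, and one of the following cases holds.

| Case | Responses | $J$ | $V(\mu)$ |
|---|---|---|---|
| Sub-Gaussian | $\mathbb Ee^{t(Y_n-f_n)}\le e^{t^2\sigma^2/2}$ for all $t$, with $\sigma>0$ known | $\mathbb R$ | $\sigma^2$ |
| Bounded | any laws on $[0,1]$ | $[0,1]$ | $\mu(1-\mu)$ |
| Poisson | $Y_n\sim\mathrm{Poisson}(f_n)$ | $[0,\infty)$ | $\mu$ |

**Our Estimand.** We study $\theta(f)=\varphi(Tf)$, where $Tf=Wf^\star$ for a known $W\in\mathbb R^{Q\times M}$.

**Assumption 2.** $T$ maps the real functions on the sites onto $\mathbb R^Q$. The function $\varphi$ is continuous on a set $\Omega$, which is either $\mathbb R^Q$ or the interior of $W(J^M)$. Finally, $Tf\in\Omega$.

Suppose, as in [1], that the target covariate matrix $X^\star\in\mathbb R^{M\times P}$ has rank $P$ and that its rows are a function of location. Then $T$ is onto in both of the following examples.

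- *Least squares.* The estimand of [1] has $Q=1$, $W=e_p^\top(X^{\star\top}X^\star)^{-1}X^{\star\top}$, $\Omega=\mathbb R$ and $\varphi(t)=t$.
- *GLMs.* Let $A(\beta)=\sum_m\kappa(X_m^{\star\top}\beta)$, with $\kappa(t)=\log(1+e^t)$ in the bounded case and $\kappa(t)=e^t$ in the Poisson case. The estimand of [2] is a coordinate of the maximizer of $\beta^\top X^{\star\top}f^\star-A(\beta)$. Here $Q=P$, $W=X^{\star\top}$, and $\varphi=e_p^\top(\nabla A)^{-1}$ on the interior of $W(J^M)$. The condition $Tf\in\Omega$ says that the maximizer exists.

**A Benchmark for Width.** Fix $\alpha\in(0,1/10]$ and put $a=\log(1/\alpha)$. Let $\mathbb P_g$ be the law of independent Gaussian (variance $\sigma^2$), Bernoulli or Poisson responses with mean $g$, according to the case. All optimality statements refer to these three laws.

A possibly randomized interval is *honest over* $\mathcal F_L$ if it covers $\theta(g)$ with $\mathbb P_g$-probability at least $1-\alpha$ whenever $g\in\mathcal F_L$ and $Tg\in\Omega$. Let $\ell_L(g)$ be the infimum of the median width under $\mathbb P_g$ over all honest intervals. The competitor may thus be designed for $g$, as in the benchmark of Cai, Low and Xia [9].

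With the convention $0/0=0$, define
$$
D(g,g')=\sum_n\frac{(g_n-g'_n)^2}{V(g'_n)},
$$
$$
\omega_L(g)=\sup\big\{|\theta(g')-\theta(g)|:\ g'\in\mathcal F_L,\ Tg'\in\Omega,\ D(g,g')\le a/12\big\}.
$$

**Lemma 1.** If $g\in\mathcal F_L$ and $Tg\in\Omega$, then $\ell_L(g)\ge\omega_L(g)$.

All proofs are in Appendix B.

## 3 Variance-Adaptive Inference

We split the data, bound the variances using one part, and optimize the weights applied to the other. Put
$$
x=a+(Q+1)\log5,\qquad y=x+\log N .
$$
Let $\mathcal H\supseteq\mathcal F_L$ be the set of real $L$-Lipschitz functions, restricted to $|h|\le1$ in the bounded case. Set $b=0$ and $z^0_n=\sigma^2$ in the sub-Gaussian case. Otherwise set $b=1$ and $z^0_n=f_n$. For $z\in[0,\infty)^N$, let
$$
\|v\|_z=\Big(x\sum_nz_nv_n^2\Big)^{1/2}+bx\|v\|_\infty .
$$

**Splitting the Responses.** We form a *pilot* $Z$, indexed by *units*, and a vector $U\in\mathbb R^N$ with $\mathbb EU_n=f_n$. All auxiliary draws are independent across units.

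- *Sub-Gaussian.* There is no pilot, and $U=Y$.
- *Poisson.* Each source index is a unit. Draw $Z_n\sim\mathrm{Binomial}(Y_n,1/2)$ and set $U_n=2(Y_n-Z_n)$.
- *Bounded.* Let $\delta_n=\min_{n'\ne n}d_{\mathcal S}(S_n,S_{n'})$. The units are a maximal family of disjoint pairs $\{i,j\}$ with $d_{\mathcal S}(S_i,S_j)=\delta_i=\delta_j$. In each pair a fair coin selects one member, say $i$. Draw $Z_{\{i,j\}}\sim\mathrm{Bernoulli}(Y_i/2)$ and set $U_i=0$, $U_j=2Y_j$. For unpaired indices set $U_n=Y_n$. *The coins are not part of the pilot.*

In the bounded case $U$ and $Z$ are dependent. However, $Z$ is informative about a coin only to the extent that $f_i\ne f_j$. Conditioning on it therefore moves the mean of $U_n$ by at most $L\delta_n$, and any perturbation that small is itself Lipschitz.

**Lemma 2.** There is a function $e\in2\mathcal H$, determined by $Z$ and $f$, with $\mathbb E[U_n\mid Z]=f_n+e_n$. Moreover:

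(a) If $v$ is a function of $Z$, then $|v^\top(U-f-e)|\le3\|v\|_{z^0}$ with probability at least $1-2e^{-x}$.

(b) If $v$ is deterministic, then $|v^\top e|\le3\|v\|_{z^0}$ with probability at least $1-2e^{-x}$.

**Bounding the Variances.** The distance from a point $s$ to a unit is its average distance to the members of that unit. Let $r_k(s)$ be the $k$th smallest of these distances, and define
$$
\varrho(s)=\min_k\max\{Lr_k(s),\,y/k\}.
$$
Each $r_k$ is $1$-Lipschitz, so $\varrho$ is $L$-Lipschitz. Let $k_n$ attain the minimum at $S_n$, and let $A_n$ consist of the $k_n$ units nearest to $S_n$. Define the observable bound and its deterministic counterpart by
$$
\bar V_n=\frac4{k_n}\sum_{j\in A_n}Z_j+5\varrho_n,\qquad V^+=f+\varrho .
$$
In the bounded case, truncate both at $1$, and set both to $1$ if there are no units. In the sub-Gaussian case, set both to $\sigma^2$.

**Lemma 3.** With probability at least $1-2e^{-x}$, we have $z^0_n\le\bar V_n\le13V_n^+$ for all $n$.

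**The Confidence Interval.** For $u\in\mathbb R^Q$ and $v\in\mathbb R^N$, let
$$
B(u,v)=\sup_{h\in\mathcal H}|u^\top Th-v^\top h|,\qquad \rho_z(u)=\min_v\{B(u,v)+\|v\|_z\}.
$$
The term $B$ is the worst-case bias bound of [1], with a range restriction added in the bounded case. By Lemma 8 below, $\rho_z$ is a norm.

Choose a $1/2$-net $\mathcal U$ of the unit sphere of $\rho_{\bar V}$, in that norm, with at most $5^Q$ points. For each $u\in\mathcal U$, let $v_u$ attain $\rho_{\bar V}(u)=1$. Define
$$
\mathcal C=\big\{g\in\mathcal F_L:\ Tg\in\Omega,\ \ b\,g_n\le\bar V_n\ \text{for all } n,\ \ |u^\top Tg-v_u^\top U|\le9\ \text{for all } u\in\mathcal U\big\}.
$$
Our interval $I$ is the smallest closed interval containing $\theta(\mathcal C)$.

Three objects describe its width:
$$
\Lambda=\max_n\frac{V_n^+}{V(f_n)},\qquad
\mathcal K=\Big\{h\in\mathcal H:\ \sum_n\frac{h_n^2}{V_n^+}\le x,\ \ b|h_n|\le V^+_n\ \text{for all } n\Big\},
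$$
$$
\mathcal G_\gamma(f)=\big\{g\in\mathcal F_{(1+\gamma)L}:\ Tg\in\Omega\cap(Tf+600\,T\mathcal K),\ \ V(g_n)\le14V_n^+\ \text{for all } n\big\}.
$$
The ratio $\Lambda$ measures the sparsity of events. The set $\mathcal K$ consists of perturbations at the noise level. The set $\mathcal G_\gamma(f)$ is a corresponding neighborhood of $f$.

**Theorem 4.** There is an absolute constant $C$ such that, under Assumptions 1 and 2, the following statements hold simultaneously with probability at least $1-\alpha$, for all $\gamma\in(0,1]$. Bounds involving $\Lambda$ are asserted when $\Lambda<\infty$.

(i) *Coverage.* We have $\theta(f)\in I$. Also, $T\mathcal C\subseteq Tf+576\,T\mathcal K$.

(ii) *Least squares.* Let $Q=1$, $\Omega=\mathbb R$ and $\varphi(t)=t$. If $f\in\mathcal F_{(1-\gamma)L}$, then
$$
|I|\le C\big(\sqrt\Lambda+\gamma^{-1}\big)\,\omega_L(f).
$$
In the bounded and Poisson cases, we also have $|I|\le C\,\omega_L(V^+/4)$ for every $f\in\mathcal F_L$.

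(iii) *General estimands.* For every $\varphi$,
$$
|I|\le C\Big(\sqrt{\Lambda(1+Q/a)}+\gamma^{-1}\Big)\sup_{g\in\mathcal G_\gamma(f)}\omega_{(1+\gamma)L}(g).
$$

By Lemma 1, each $\omega$ may be replaced by the optimal width $\ell$. So (ii) compares $I$ with the best honest interval designed for the true surface, and (iii) is a local minimax bound. The constant does not depend on $N$, $M$, $L$, $\alpha$, the link, the covariates or the geometry.

**The Size of $\Lambda$.** In the sub-Gaussian case $\Lambda=1$. In the bounded case $\Lambda\le1/\min_nV(f_n)$ for every design.

For rare events, suppose each $S_n$ has at least $y/f_n$ units within distance $f_n/L$. This asks for about $y$ expected events in a ball on which $f$ can at most double. Then $\varrho_n\le f_n$. Hence $\Lambda\le2$ in the Poisson case, and $\Lambda\le4$ in the bounded case when $f\le1/2$, however small $f$ is.

**Rates.** Suppose every target has $k$ sources within distance $r$, and $V^+\le\lambda$ at those sources. Averaging over them gives
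$$
\|h^\star\|_\infty\le Lr+\sqrt{x\lambda/k}\qquad(h\in\mathcal K).
$$
For bounded responses we may take $\lambda=1$. Thus, under the infill condition of [2], the bound on $|I|$ implied by (i) tends to zero.

For a sharper example, take binary responses on a grid in the unit square, with $L$, $\alpha$ and the targets in the square fixed. Then $\varrho=O((\log N/N)^{1/3})$. If $f\le\lambda$ and $\lambda\ge(\log N/N)^{1/3}$, our least-squares interval has width $O((\lambda/N)^{1/4})$. Every honest interval of deterministic width has width at least of order $N^{-1/4}$, by Lemma 1 applied to a cone-shaped perturbation of $g\equiv1/2$.

**Unknown Gaussian Variance.** Return to the model of [1], with i.i.d. $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$ unknown. Fix any $k\ge1$ disjoint pairs of source indices, and let $R$ be the sum of $(Y_i-Y_j)^2$ over these pairs. Let $q_k$ be the $e^{-x}$-quantile of $\chi^2_k$. Take every $\bar V_n$ to be $R/(2q_k)$, rounded up to an integer power of two.

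**Corollary 5.** The resulting interval has coverage at least $1-\alpha$ for every $N\ge2$. If $k\ge x$ and the two sites in each pair are within distance $\sigma/L$, then all of Theorem 4 holds with $V^+=35\sigma^2$ and $\Lambda=35$.

## 4 Limits on Any Method

The next two results apply to every honest interval. The first shows that the factor $\sqrt{Q/a}$ in Theorem 4(iii) has the right order for GLM coefficients. By (ii), no such factor arises for least squares.

**Proposition 6.** There is an absolute $P_0$ with the following property. For every $P\ge P_0$ and $\alpha\le1/10$, there is a Poisson regression design on $\mathbb R$ with $P$ covariates, and a finite set of surfaces in $\mathcal F_L$ with $\Lambda\le2$. For every interval $I'$ honest over $\mathcal F_L$, some $f$ in this set satisfies
$$
\mathbb P_f\Big(|I'|\ge\frac1{50}\sqrt{\frac{P-1}a}\ \sup_{g\in\mathcal G_1(f)}\omega_{2L}(g)\Big)\ge0.7 .
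$$

The second shows that, for sparse events, no interval can match the best width at every surface.

**Proposition 7.** Fix $\alpha\le1/10$. There is $c>0$ such that, for every large integer $K$, there is a design on $\mathbb R$ with $N=K^7+K^5$ Poisson responses and an intercept-only least-squares estimand, with the following property. For every $I'$ honest over $\mathcal F_L$, some $f\in\mathcal F_{L/2}$ with $\Lambda=O(K^3\log K)$ satisfies
$$
\mathbb P_f\big(|I'|\ge cK\,\ell_L(f)\big)\ge2/3 .
$$

The unavoidable loss can therefore be of order $N^{1/7}$, and $\sqrt\Lambda$ in Theorem 4(ii) cannot be replaced by $\Lambda^s$ for any $s<1/3$.

## 5 Discussion

Spatial smoothness supports finite-sample, nearly shortest intervals for associations with binary and count responses, including under extrapolation.

Several limitations remain. Our constants are large, and we report no experiments. For least squares with known Gaussian variance, the intervals of [3, 5] are preferable. The Lipschitz constant must still be supplied, and Theorem 4(iii) compares with intervals honest over a slightly larger class. Unbounded counts must be Poisson unless they satisfy the sub-Gaussian bound. For binary data we adapt to probabilities near $0$, or near $1$ after recoding, but not to both at once. We leave open the correct power of $\Lambda$, which lies between $1/3$ and $1/2$, and whether the $\log N$ in $\varrho$ is needed.

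Computationally, least squares requires one second-order cone program and two linear programs. For GLMs the net is exponential in $P$, and the last step is a nonconvex optimization in $P$ dimensions.

## References

[1] D. R. Burt, R. Berlinghieri, S. Bates, T. Broderick. Smooth sailing: Lipschitz-driven uncertainty quantification for spatial association. NeurIPS, 2025. arXiv:2502.06067.

[2] D. R. Burt, R. Berlinghieri, T. Broderick. Wrong model, right uncertainty: spatial associations for discrete data with misspecification. arXiv:2509.01776.

[3] D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.

[4] T. B. Armstrong, M. Kolesár. Optimal inference in a class of regression models. *Econometrica*, 2018.

[5] T. B. Armstrong, M. Kolesár. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica*, 2021.

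[6] A. Juditsky, A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.*, 2009.

[7] T. Ishihara, M. Sawada, K. Yata. Optimal estimation for regression discontinuity design with binary outcomes. arXiv:2509.18857.

[8] A. Dharamshi, A. Neufeld, K. Motwani, L. L. Gao, D. Witten, J. Bien. Generalized data thinning using sufficient statistics. *JASA*, 2025.

[9] T. T. Cai, M. G. Low, Y. Xia. Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.*, 2013.

[10] A. Goldenshluger, A. Juditsky, A. Nemirovski. Hypothesis testing by convex optimization. arXiv:1311.6765.

[11] A. Juditsky, A. Nemirovski. Near-optimal recovery of linear and N-convex functions on unions of convex sets. arXiv:1804.00355.

[12] A. Juditsky, A. Nemirovski. On polyhedral estimation of signals via indirect observations. *Electron. J. Statist.*, 2020.

[13] J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission: splitting a single data point. *JASA*, 2025.

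[14] C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, M. Shenfeld. A new analysis of differential privacy's generalization guarantees. ITCS, 2020.

[15] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[16] A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 1975.

## Appendix A. Extended Related Work

**Nonlinear Functionals.** Tests of convex hypotheses yield nearly minimax procedures for some nonlinear functionals [10, 11]. Those guarantees concern worst-case risk and depend on a decomposition into finitely many convex sets. A GLM coefficient can diverge as the mean approaches the boundary of $J$, which is why we use a local benchmark. Constraining a convex class by finitely many linear statistics, as $\mathcal C$ does, is the idea behind polyhedral estimation [12]. The bias–variance duality in Lemma 8 follows [3, 6].

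**Conditioning on a Pilot.** Poisson thinning is classical. Inference conditional on a randomized summary is the principle of data fission [13]. Our proof compares an estimator with its conditional mean and then compares that mean with the truth, a strategy also used in adaptive data analysis [14]. We have not found the concealed-pair split, or the Lipschitz property in Lemma 2, in earlier work.

**Lower Bounds.** Lemma 1 is a standard two-point argument, and Propositions 6 and 7 use the standard comparison of two mixtures. Two-point bounds are known to be loose for nonsmooth functionals [15]. The random lists in Proposition 6 are an instance of soft covering [16].

## Appendix B. Proofs

Throughout, $\operatorname{clip}$ denotes projection onto $J$. We use repeatedly that $V$ is concave and nonnegative on $J$.

### B.1 Proof of Lemma 1

In each of the three models, $\mathrm{KL}(\mathbb P_g\|\mathbb P_{g'})\le D(g,g')$. This is immediate for Gaussians, and follows from $\log t\le t-1$ in the other two models.

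Let $g'$ be admissible in the definition of $\omega_L(g)$, let $I'$ be honest, and put $E=\{\theta(g')\notin I'\}$. Since $\mathbb P_{g'}(E)\le\alpha$, data processing gives $a\,\mathbb P_g(E)-\log2\le a/12$. Hence
$$
\mathbb P_g(E)\le\frac1{12}+\frac{\log2}{\log10}<0.39 .
$$
So $I'$ contains both $\theta(g)$ and $\theta(g')$ with $\mathbb P_g$-probability above $0.51$. ∎

### B.2 Proof of Lemma 2

**The conditional mean.** In the sub-Gaussian and Poisson cases, $U$ is independent of $Z$, and we take $e=0$.

In the bounded case, $e_n=0$ at unpaired indices. For a pair $\{i,j\}$, let $\pi_i$ be the conditional probability, given $Z$, that the coin selected $i$. Given the coin and $Z$, the unselected response has its original law. Therefore $\mathbb E[U_i\mid Z]=2\pi_jf_i$ and $e_i=(\pi_j-\pi_i)f_i$. By Bayes' rule,
$$
|\pi_j-\pi_i|=
\begin{cases}
|f_i-f_j|/(f_i+f_j),& Z_{\{i,j\}}=1,\\[2pt]
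|f_i-f_j|/(4-f_i-f_j),& Z_{\{i,j\}}=0.
\end{cases}
$$
In either event, $|e_i|\le|f_i-f_j|\le\min\{L\delta_i,1\}$. For $n\ne n'$ it follows that
$$
|e_n-e_{n'}|\le L(\delta_n+\delta_{n'})\le2L\,d_{\mathcal S}(S_n,S_{n'}).
$$
Thus $e$ extends to a member of $2\mathcal H$.

**Concentration.** Fix $v$, and put $s=4\sum_nv_n^2z_n^0$ and $c=2b\|v\|_\infty$. We claim that, for $|t|c<3$,
$$
\log\mathbb E\big[\exp\{t\,v^\top(U-f-e)\}\mid Z\big]\le\frac{t^2s}{2(1-|t|c/3)},\tag{1}
$$
and that the same bound holds for $\log\mathbb E\exp\{t\,v^\top(U-f)\}$.

The sub-Gaussian case is immediate. For the others, use
$$
\psi(w):=\exp(w)-1-w\le \frac{w^2}{2(1-|w|/3)}\qquad(|w|<3).
$$
In the Poisson case, both logarithms equal $\sum_n(f_n/2)\psi(2tv_n)$, which proves the claim.

In the bounded case, $v^\top U$ is a sum of terms $G$, one for each pair and each unpaired index. These terms are independent, with or without conditioning on $Z$, and satisfy $|G|\le c$. Under either law, $\mathbb EG^2\le4\sum v_n^2f_n$, where the sum runs over the indices in that term. The inequality $\log\mathbb E\exp\{t(G-\mathbb EG)\}\le\mathbb E\psi(tG)$ now proves the claim.

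By Bernstein's inequality, a variable satisfying (1) exceeds $\sqrt{2sx}+cx/3\le3\|v\|_{z^0}$ in absolute value with probability at most $2e^{-x}$. Applied conditionally on $Z$, this gives (a). For (b), note that $v^\top e=\mathbb E[v^\top(U-f)\mid Z]$. Jensen's inequality transfers the unconditional bound to $v^\top e$. ∎

### B.3 Proof of Lemma 3

We may assume that there are units. Let $\Sigma=\sum_{j\in A_n}Z_j$ and $\mu=\mathbb E\Sigma$. The mean of $Z_j$ is half the average of $f$ over unit $j$. Hence $|2\mu/k_n-f_n|\le\varrho_n$. Also $y/k_n\le\varrho_n$.

The $Z_j$ are independent Bernoulli or Poisson variables, so $\log\mathbb Ee^{t\Sigma}\le\mu(e^t-1)$. Taking $t=\pm1$ shows that
$$
\mu/2-y\le\Sigma\le2\mu+y
$$
outside an event of probability at most $2e^{-y}$. These inequalities give
$$
f_n\le4\Sigma/k_n+5\varrho_n\le4f_n+13\varrho_n .
$$
Truncation at $1$ preserves the asserted bounds. A union bound over $n$ completes the proof. ∎

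### B.4 Proof of Theorem 4

The dual unit ball of $\|\cdot\|_z$ is
$$
\mathcal E_z=\big\{(\sqrt{xz_n}\,\xi_n+\xi_n')_{n\le N}:\ \|\xi\|_2\le1,\ \|\xi'\|_1\le bx\big\}.
$$

**Lemma 8.** Suppose $b=1$ or all $z_n>0$. Then the minimum defining $\rho_z$ is attained, and $\rho_z$ is a norm whose dual unit ball is $\{Th:\ h\in\mathcal H,\ (h_n)_n\in\mathcal E_z\}$.

*Proof.* The displayed set is convex and symmetric. It is compact because there are finitely many sites and $h$ is Lipschitz and bounded at $S_1$. It contains a neighborhood of zero because $T$ is onto and all sufficiently small functions on the sites are admissible.

Its support function at $u$ is the maximum of $u^\top Th$ over $(h,w)\in\mathcal H\times\mathcal E_z$, subject to $w_n-h_n=0$ for all $n$. The image of $\mathcal H\times\mathcal E_z$ under this constraint map contains a neighborhood of zero. So Lagrange duality holds, with an optimal multiplier $v$. The dual objective is $B(u,v)+\|v\|_z$. ∎

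We also use the standard net bound. The unit sphere of a norm $\rho$ on $\mathbb R^Q$ has a $1/2$-net with at most $5^Q$ points. If $|u^\top t|\le c$ on such a net, then $|u^\top t|\le2c\rho(u)$ for all $u$.

**Step 1: Coverage.** Choose a net $\mathcal U^0$ for the deterministic norm $\rho_{z^0}$, with minimizers $v_u^0$. Intersect the event of Lemma 3, the events of Lemma 2(a) for $v_u$, $u\in\mathcal U$, and the events of Lemma 2(b) for $v^0_u$, $u\in\mathcal U^0$. The total failure probability is at most $(2+4\cdot5^Q)e^{-x}\le\alpha$. We work on this intersection from now on.

For $u\in\mathcal U^0$,
$$
|u^\top Te|\le2B(u,v_u^0)+|(v_u^{0})^\top e|\le3\rho_{z^0}(u)=3 .
$$
Thus $|u^\top Te|\le6\rho_{z^0}(u)\le6\rho_{\bar V}(u)$ for every $u$. For $u\in\mathcal U$, write
$$
v_u^\top U-u^\top Tf=v_u^\top(U-f-e)+\big\{v_u^\top(f+e)-u^\top T(f+e)\big\}+u^\top Te .
$$
Since $f+e\in3\mathcal H$, its absolute value is at most $3\|v_u\|_{\bar V}+3B(u,v_u)+6=9$. Hence $f\in\mathcal C$.

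**Step 2: Localization.** Let $g\in\mathcal C$. Then $|u^\top T(g-f)|\le18$ on $\mathcal U$. So, for all $u$,
$$
|u^\top T(g-f)|\le36\rho_{\bar V}(u)\le144\rho_{V^+}(u).
$$
By Lemma 8, $T(g-f)=144\,Th$ for some $h\in\mathcal H$ with
$$
h_n=h'_n+h''_n,\qquad\sum_n (h_n')^2/V_n^+\le x,\qquad\sum_n|h_n''|\le bx .
$$
It remains to show that $h\in4\mathcal K$. This is immediate if $b=0$, so let $b=1$.

We first show that $|h_n|\le4V_n^+$. In the bounded case with $V_n^+=1$, this follows from $|h|\le1$. Otherwise $V_n^+=f_n+\varrho_n$, and we average over the source indices belonging to the units in $A_n$. There are at least $k_n\ge x/\varrho_n$ of them, and their average distance from $S_n$ is at most $\varrho_n/L$. Since $V^+$ is $2L$-Lipschitz, its average over them is at most $3V_n^+$. The Lipschitz property of $h$ and Cauchy–Schwarz give
$$
|h_n|\le\varrho_n+\operatorname{avg}|h'|+\operatorname{avg}|h''|\le\varrho_n+\sqrt{3\varrho_nV_n^+}+\varrho_n\le4V_n^+ .
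$$
Next put $H^2=\sum_nh_n^2/V_n^+$. Writing $h_n^2=h_nh_n'+h_nh_n''$ gives $H^2\le H\sqrt x+4x$, so $H\le3\sqrt x$. This proves (i).

**Step 3: Least squares.** By (i), $|I|\le1152\max_{h\in\mathcal K}|Th|$. Let $g\in\mathcal F_{(1-\gamma)L}$ satisfy $V_n^+\le\Lambda'V(g_n)$ for all $n$. For $h\in\mathcal K$, put
$$
\eta=\min\Big\{\frac\gamma2,\sqrt{\frac a{6\Lambda'x}}\Big\},\qquad p=\operatorname{clip}(g+\eta h),\qquad q=p-\eta h .
$$
At each site, $q$ equals $g$, $\eta|h|$ or $1-\eta|h|$, according as there is no clipping, clipping at $0$, or clipping at $1$. So $q$ takes values in $J$. Both $p$ and $q$ are $L$-Lipschitz and lie within $\eta|h|$ of $g$.

Let $\tilde p=(g+p)/2$ and $\tilde q=(g+q)/2$. Concavity gives $V(\tilde p),V(\tilde q)\ge V(g)/2$. Therefore
$$
\max\{D(g,\tilde p),D(g,\tilde q)\}\le\eta^2\Lambda'x/2\le a/12 .
$$
Since $T\tilde p-T\tilde q=\eta Th/2$, we obtain $|Th|\le4\omega_L(g)/\eta$.

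For $Q=1$ we have $x\le3a$. Taking $g=f$ and $\Lambda'=\Lambda$ proves the first bound in (ii). Taking $g=V^+/4$, $\gamma=1/2$ and $\Lambda'=16/3$ proves the second.

**Step 4: General estimands.** Fix $g\in\mathcal C$. We join $Tg$ to $Tf$ by short steps, each realized by two surfaces that are close in $D$.

By (i), there is $h\in576\mathcal K$ with $Th=T(g-f)$. Put
$$
\Delta=h+f-g,\qquad G_s=(1-s)g+sf,\qquad X=576^2\Lambda x .
$$
Then $T\Delta=0$ and $\sum_nh_n^2/V(f_n)\le X$. Let
$$
k=\big\lceil\max\{2400/\gamma,\ \sqrt{48X/a}\}\big\rceil .
$$
For $1\le j\le k$, set $s=((j-1)/k)^2$, $s'=(j/k)^2$ and $\eta=s'-s$. Then $\eta\le\gamma/1200$ and $\eta^2/s'\le4/k^2$. Define
$$
w=G_s+\eta\Delta=G_{s'}+\eta h,\qquad p=\operatorname{clip}(w),\qquad q=p-\eta\Delta .
$$
In particular, $Tp=Tq$. We check three properties.

*The surfaces are admissible.* The functions $h$ and $\Delta$ have Lipschitz constants at most $576L$ and $578L$. So $p$ and $q$ are $(1+\gamma)L$-Lipschitz. Where $w\in J$, we have $q=G_s$. Where $w$ is clipped at $0$, we have $q=\eta|\Delta|>G_s$. Where it is clipped at $1$, we have $q=1-\eta|\Delta|<G_s$. In the bounded case $\eta|\Delta|\le1/2$. Thus $p,q\in\mathcal F_{(1+\gamma)L}$.

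By convexity, $TG_s,TG_{s'}\in\Omega$. At each target, either $\Delta=0$ and $p=q=G_s$, or $(p+q)/2$ is interior to $J$. So for small $\varepsilon>0$,
$$
(p^\star+q^\star)/2\in\varepsilon G_s^\star+(1-\varepsilon)J^M .
$$
A proper convex combination of an interior point of a convex set with another point of that set is interior. Applying $W$ therefore shows that $Tp=Tq\in\Omega$.

*The steps are short.* We have $|p-G_{s'}|\le\eta|h|$ and $V(G_{s'})\ge s'V(f)$. Hence
$$
D(p,G_{s'})\le\eta^2X/s'\le4X/k^2\le a/12 .
$$
Only clipped sites contribute to $D(G_s,q)$. At a source site clipped at $0$, put $r=q-G_s=-w$. Then $0<r\le q$ and $V(q)\ge q/2$, so the contribution is at most $2r$. Moreover,
$$
r\le\eta|h|-G_{s'}\le\eta|h|-s'V(f)\le\frac{\eta^2h^2}{4s'V(f)} .
$$
Sites clipped at $1$ are symmetric. Thus $D(G_s,q)\le2X/k^2\le a/12$.

*The surfaces $G_s$ and $p$ lie in $\mathcal G_\gamma(f)$.* We have $T(G_s-f)=(1-s)Th\in576\,T\mathcal K$, and likewise for $s'$. The function $p-G_{s'}$ is $3L$-Lipschitz and is bounded pointwise by $|\eta h|$, where $\eta h\in\mathcal K$. So $p-G_{s'}\in3\mathcal K$, and $T(p-f)\in600\,T\mathcal K$. If $b=1$, then at source sites $G_s,G_{s'}\le\bar V\le13V^+$ and $p\le14V^+$. The variance condition follows from $V(\mu)\le\mu$. If $b=0$, it holds trivially.

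Since $\theta(p)=\theta(q)$, these properties give
$$
|\theta(G_s)-\theta(G_{s'})|\le|\theta(G_s)-\theta(q)|+|\theta(p)-\theta(G_{s'})|\le2\sup_{\mathcal G_\gamma(f)}\omega_{(1+\gamma)L}.
$$
Summing over $j$ bounds $|\theta(g)-\theta(f)|$ by $2k$ times this supremum. So $|I|$ is at most $4k$ times it. Finally, $x/a\le2(1+Q/a)$, which proves (iii). ∎

### B.5 Proof of Corollary 5

The variable $R/(2\sigma^2)$ is noncentral $\chi^2_k$, which stochastically dominates $\chi_k^2$. So $\bar V\ge\sigma^2$ with probability at least $1-e^{-x}$.

For each power of two $z\ge\sigma^2$, the net and weights used when $\bar V=z$ are deterministic. Each such weight vector satisfies
$$
\Pr\big(|v^\top(Y-f)|>3\|v\|_z\big)\le2\exp\{-9xz/(2\sigma^2)\}.
$$
The sum over all these $z$ and their nets is at most $2\cdot5^Qe^{-x}$. Outside these events, $|v_u^\top Y-u^\top Tf|\le3$ on $\mathcal U$, so $f\in\mathcal C$.

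For the second claim, Chernoff bounds give $\Pr(\chi_k^2\le e^{-3}k)\le e^{-k}$ and $\Pr(\chi_k^2\ge5k)\le e^{-k}$. Thus $q_k\ge e^{-3}k$. Since $|f_i-f_j|\le\sigma$ in each pair, we have $R\le2k\sigma^2+4\sigma^2\xi$ with $\xi\sim\chi^2_k$. With probability at least $1-e^{-x}$, it follows that $\bar V\le22e^3\sigma^2\le13\cdot35\sigma^2$. The total failure probability is at most $(2+2\cdot5^Q)e^{-x}\le\alpha$, and Steps 2–4 apply unchanged. ∎

### B.6 Proof of Proposition 6

Put $d=P-1$, index coordinates by $0,\dots,d$, and let $\delta=1/10$. Let $R$ be a large integer. Asymptotic notation refers to $R\to\infty$ with $d$ and $\alpha$ fixed.

**Two lists that are hard to distinguish.** For $\zeta\in\{\pm1\}^d$, let $\mathbb Q_\zeta$ be the law of $R$ independent Poisson observations of mean $1+\delta\zeta_j/\sqrt R$ for each $j=1,\dots,d$. Let $\bar{\mathbb Q}$ be the uniform mixture of these laws. If $p_\pm$ are the two laws for a single $j$, then
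$$
\sum\frac{p_+^2+p_-^2}{p_++p_-}\le1+\sum(\sqrt{p_+}-\sqrt{p_-})^2\le1+R\Big(\sqrt{1+\delta/\sqrt R}-\sqrt{1-\delta/\sqrt R}\Big)^2\le1+2\delta^2 .
$$
Draw two lists $\mathcal A,\mathcal B$, each of $K=\lceil e^{d/20}\rceil$ independent uniform sign vectors. The mixture of $\mathbb Q_\zeta$ over either list has expected $\chi^2$-divergence from $\bar{\mathbb Q}$ at most $(1+2\delta^2)^d/K\le e^{-0.03d}$. By Hoeffding's inequality, the probability that $\zeta^\top\zeta'>d/2$ for some $\zeta\in\mathcal A$ and $\zeta'\in\mathcal B$ is at most $K^2e^{-d/8}$.

So, for $d$ above an absolute constant, we can fix lists whose mixtures are within $1/10$ in total variation and whose cross inner products are all at most $d/2$. The lists may depend on $R$. There are finitely many possibilities, so all limits below are uniform over them.

**The design.** Place $P+K$ targets on the line at spacing $2/L$.

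- Main target $j\in\{0,\dots,d\}$ has the $j$th standard basis vector as its covariate, and carries $R$ sources.
- For each entry $\zeta$ of $\mathcal A$, an auxiliary target has covariate $R\nu_\zeta$, where $\nu_\zeta=(-1,\zeta/\sqrt d)$, and carries $R^3$ sources.

The estimand is $\beta_0$. For $\zeta$ in either list, let $t_\zeta=\delta(\sqrt d/2,\zeta)$. Let $f^\zeta$ take the values $\mathbf 1+t_\zeta/\sqrt R$ at the main targets and $R^{-2}$ at the auxiliary targets. We have $\varrho\le y/R$ at the former and $\varrho\le y/R^3$ at the latter, with $y=O(\log R)$. For large $R$, therefore, $f^\zeta\in\mathcal F_L$ and $\Lambda\le2$.

**The coefficient is approximately a projection.** Let $\Pi$ be Euclidean projection onto the cone $\{w:\nu_\zeta^\top w\le0\text{ for all }\zeta\in\mathcal A\}$. We claim that, uniformly for bounded $t$,
$$
Tg=\mathbf 1+t/\sqrt R\quad\Longrightarrow\quad\sqrt R\,\beta(g)=\Pi t+o(1).\tag{2}
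$$
Indeed, $\sqrt R\,\beta(g)$ minimizes the convex function
$$
\Phi_R(w)=R\sum_j\big(e^{w_j/\sqrt R}-1-w_j/\sqrt R\big)-t^\top w+R\sum_{\zeta\in\mathcal A}e^{\sqrt R\,\nu_\zeta^\top w}.
$$
It suffices to consider a sequence $t\to t_\infty$. The first two terms converge locally uniformly to $\Phi(w)=\|w\|_2^2/2-t_\infty^\top w$. The last term is nonnegative, tends to zero in the interior of the cone, and diverges locally uniformly outside the cone.

On the sphere of radius $r$ about $\Pi t_\infty$, we thus have $\liminf\min\Phi_R\ge\Phi(\Pi t_\infty)+r^2/2$. The point $\Pi t_\infty+(\varepsilon,0,\dots,0)$ is interior to the cone. For small $\varepsilon>0$, it lies inside this sphere and has a smaller limiting value. By convexity, the minimizer eventually lies inside the sphere. This proves (2).

**The modulus is small.** Let $g\in\mathcal G_1(f^\zeta)$. Its auxiliary values are $O(R^{-2})$, so they contribute $O(R^{-1})$ to $Tg$. Every $h\in\mathcal K$ has $Th=O(R^{-1/2})$. So the main values of $g$ are $1+O(R^{-1/2})$.

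If $D(g,g')\le a/12$, then the auxiliary and main values of $g'$ obey the same two estimates. Consequently $\sqrt R\,\|Tg-Tg'\|_2\le\sqrt{a/12}+o(1)$. Since $\Pi$ is $1$-Lipschitz, (2) gives, for large $R$,
$$
\sup_{g\in\mathcal G_1(f^\zeta)}\omega_{2L}(g)\le\sqrt{a/R}.\tag{3}
$$

**Honest intervals are long.** For $\zeta\in\mathcal B$, the point $t_\zeta$ lies in the cone, so $(\Pi t_\zeta)_0=\delta\sqrt d/2$. For $\zeta\in\mathcal A$,
$$
\Pi t_\zeta=\tfrac{3\delta}4(\sqrt d,\zeta).
$$
To verify this, note that the right side lies in the cone and is orthogonal to $\nu_\zeta$, and that subtracting it from $t_\zeta$ leaves $(\delta\sqrt d/4)\nu_\zeta$.

The two zeroth coordinates differ by $\sqrt d/40$. By (2), for large $R$ there are numbers $\theta_-,\theta_+$ with $\theta_+-\theta_-\ge\sqrt{d/R}/50$, such that $\theta(f^\zeta)\le\theta_-$ on $\mathcal B$ and $\theta(f^\zeta)\ge\theta_+$ on $\mathcal A$.

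The observations at main target $0$ and at the auxiliary targets have the same law for all $\zeta$. So the two mixtures of the full data are still within $1/10$ in total variation. Under the mixture over $\mathcal B$, honesty gives $\inf I'\le\theta_-$ with probability at least $0.9$. Honesty on $\mathcal A$ and the total variation bound give $\sup I'\ge\theta_+$ with probability at least $0.8$. Hence, for some $\zeta\in\mathcal B$, we have $|I'|\ge\sqrt{d/R}/50$ with $\mathbb P_{f^\zeta}$-probability at least $0.7$. Combining this with (3) completes the proof. ∎

### B.7 Proof of Proposition 7

Put $M=K^5$ and $\tau=K^{-4}/50$. Place $M$ clusters on the line, with gaps of at least $1/L$. Each cluster has a target, one source at the target, and $K^2$ sources at a satellite point at distance $\tau/L$. The estimand is the average of the surface over the targets.

Declare each cluster *active* independently with probability $1/K$. Let $f$ equal $K^{-5}+K^{-2}$ on active clusters and $K^{-5}$ on the others. Obtain $f'$ by adding $\tau$ at the targets of the inactive clusters. For large $K$, we have $f\in\mathcal F_{L/2}$ and $f'\in\mathcal F_L$. Also $\varrho_n\le\max\{\tau,y/K^2\}$, so $\Lambda=O(K^3\log K)$ at $f$.

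**The two mixtures are close.** The constant $K^{-5}$ adds independent Poisson noise, which can only reduce total variation. We may therefore omit it in this calculation.

Let $\mathbb Q$ and $\mathbb Q'$ be the mixture laws of one cluster under $f$ and $f'$. They differ only on outcomes whose satellite counts are all zero. Such an outcome with target count $j\ge1$ has $\mathbb Q$-probability at least $K^{-1}e^{-2}K^{-2j}/j!$, and the two laws differ there by at most $\tau^j/j!$. The all-zero outcome contributes at most $\tau^2$ to the divergence. Hence
$$
\chi^2(\mathbb Q'\|\mathbb Q)\le\tau^2+e^2K\big(e^{\tau^2K^2}-1\big)\le20K^3\tau^2=0.008/M .
$$
The full mixtures have $\chi^2$-divergence at most $e^{0.008}-1$, so their total variation distance is below $1/10$.

**Honest intervals are long.** The number of active clusters is $K^4+O_{\mathbb P}(K^2)$. With $m=K^{-5}+K^{-3}$, it follows that
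$$
\theta(f)=m+o_{\mathbb P}(\tau),\qquad\theta(f')=m+\tau+o_{\mathbb P}(\tau).
$$
Under the first mixture, $\inf I'\le m+\tau/4$ with probability at least $0.9-o(1)$. Also $\sup I'\ge m+3\tau/4$ with probability at least $0.8-o(1)$. So some $f$ with at most $2K^4$ active clusters satisfies $\mathbb P_f(|I'|\ge\tau/2)\ge2/3$.

**An interval designed for this $f$ is short.** Fix its set of active clusters. For any $g\in\mathcal F_L$, let $\mu_1$ be the mean of the total count at inactive targets. Let $\mu_2$ be the mean of the total count at active satellites. The Lipschitz condition gives
$$
|M\theta(g)-\mu_1-K^{-2}\mu_2|\le2K^4\tau=1/25 .
$$
Both totals are Poisson. Exact equal-tailed intervals of level $1-\alpha/2$ for $\mu_1$ and $\mu_2$, combined with this bias bound, give an interval honest over $\mathcal F_L$.

Under $f$ we have $\mu_1\le1$ and $\mu_2\le4K^4$, so the two Poisson intervals have widths $O_{\mathbb P}(1)$ and $O_{\mathbb P}(K^2)$. Thus $\ell_L(f)=O(K^{-5})$. Since $\tau/2=K^{-4}/100$, the proposition follows. ∎
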